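\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bs}{\mathbf s}
\newcommand{\br}{\mathbf r}
\newcommand{\bg}{\mathbf g}
\newcommand{\bI}{\mathbf I}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{The Optimal Asymptotic Error of Over-the-Air Federated Learning under Mobile Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study over-the-air federated learning in which $N$ clients share $G$ time slots and an adversary controls $B$ clients, which it may choose anew in every round. For $B<G/2$, Sifaou and Li bounded the asymptotic error by a sum of heterogeneity, gradient noise and channel noise terms, the last proportional to the model dimension. We determine the best achievable error up to absolute constants. Under their average power constraint, it is $(B/N)^2\delta^2/\mu^2$, where $\delta$ bounds the heterogeneity and $\mu$ is the strong convexity parameter. Under a peak power constraint, it is multiplied by $1+\ln(C_\alpha)/\mathrm{SNR}$, where $C_\alpha=(2G-2B)/(G-2B)$, until the signal-to-noise ratio (SNR) falls to the order of $(B/N)^2\ln C_\alpha$, where learning becomes impossible. Neither the dimension nor the gradient noise appears. The converse holds for any number of rounds and rests on an almost sure Hamming coupling of shifted Gaussians. We also give a linearly convergent algorithm that uses polynomially many rounds.
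\end{abstract}

\section{Introduction}

In federated learning (FL), clients train a common model with the help of a central server (CS) while keeping their data \cite{mcmahan}. Over-the-air FL (OTA-FL) saves bandwidth by letting the wireless channel add up simultaneous transmissions \cite{sery}. The CS then sees only noisy sums, and a single Byzantine client can give an arbitrary value to the sum in which it takes part.

Byzantine attacks are well understood when updates arrive separately and without noise \cite{blanchard}. If the gradient heterogeneity is at most $\delta$ in mean square, the optimal squared error has order $(B/N)\delta^2/\mu^2$ for $B/N$ bounded away from $1/2$ \cite{bucketing,nnm}; see \cite{ruan} for a recent unified analysis. If the bound holds for each client, minimum diameter averaging replaces $B/N$ by $(B/N)^2$ \cite{resam}. These methods suppress gradient noise by assuming that the attackers are fixed. Faults that move between participants are called mobile \cite{mobile}, and learning with a limited number of such moves is studied in \cite{dorfman}.

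Defenses for OTA-FL include an over-the-air Weiszfeld algorithm \cite{huang}, transmission at full power \cite{fan}, and clustering guided by reputations and a trusted dataset \cite{yao}. The closest work is that of Sifaou and Li \cite{source}, who assign random groups to $G$ slots and take the geometric median of the results. For $\alpha=B/G<1/2$, they prove linear convergence up to the squared error
\begin{equation}
\frac{2C_\alpha^2}{\mu^2}\Big(\delta^2+\kappa^2+\frac{p\sigma^2K^2}{Ph_{\min}^2}\Big),\qquad C_\alpha=\frac{2-2\alpha}{1-2\alpha}.
\label{old}
\end{equation}
Here $\kappa^2$ and $K^2$ bound the variance and the second moment of the stochastic gradients, $p$ is the dimension, and $Ph_{\min}^2/\sigma^2$ is the SNR of one client over a whole slot. Their later work \cite{journal} divides the last term by the group size and uses resampling to multiply the bound by a factor of order $B/G$ at best. All three terms remain.

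In this work, we find the smallest error that any scheme can achieve on this channel. Under the average power constraint of \cite{source}, it has order $(B/N)^2\delta^2/\mu^2$ for every $B<G/2$. Under a peak power constraint, and above a breakdown SNR that we locate up to a constant factor, it has order
\[
\frac{\delta^2}{\mu^2}\,\frac{B^2}{N^2}\Big(1+\frac{\sigma^2\ln C_\alpha}{Ph_{\min}^2}\Big).
\]
Both results concern a mobile adversary that selects its clients after seeing the groups, the signals and the noise. Identifying past attackers gives no protection against it. The upper bounds apply in particular to fixed attackers.

We build on several known ideas. Our decoders adapt stochastic gradient descent (SGD) for $\ell_1$ regression \cite{pesme,haddock} and Scheff\'e tournaments \cite{devroye}. Kashin representations \cite{kashin} remove the dimension, as in \cite{feldman}, and confidence is amplified as in \cite{nemirovski}. Hamming couplings are a standard route to lower bounds \cite{acharya,diakonikolas,hammami}. Those works control the number of differing coordinates in expectation or in probability. An unlimited number of rounds calls for an almost sure bound, which we prove in Lemma~\ref{coupling}.

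Section~\ref{model} gives the model, Section~\ref{approach} the algorithm, and Section~\ref{analysis} the results. Section~\ref{conclusion} lists what remains open. All proofs are in the Appendix.

\section{System Model}
\label{model}
The CS and the clients seek the minimizer $\bw^*\in\R^p$ of
\[
f(\bw)=\frac1N\sum_{n=1}^Nf_n(\bw).
\]
Client $n$ can evaluate one stochastic gradient of its local loss $f_n$ per round.

\subsection{Analog over-the-air FL}
A round consists of $G\le N$ slots of $p$ symbols. The CS broadcasts a message over an error-free downlink and assigns each client to at most one slot. As in \cite{source,sery}, the clients use truncated channel inversion. Client $n$ is \emph{active} in round $t$ if its known channel $\tilde h_{t,n}$ satisfies $|\tilde h_{t,n}|>h_{\min}$. We assume that this happens with probability $q>0$, independently over clients and rounds.

An active client chooses $\bx_{t,n}\in\R^p$ and transmits $\sigma\bx_{t,n}/\tilde h_{t,n}$, where $\sigma^2$ is the noise variance per symbol. After division by $\sigma$, slot $g$ delivers
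\begin{equation}
\by_{t,g}=\sum_{n\in\mathcal K_{t,g}}\bx_{t,n}+\bz_{t,g},
\label{channel}
\end{equation}
where $\mathcal K_{t,g}$ is the set of its active clients and the vectors $\bz_{t,g}\sim\mathcal N(\mathbf 0,\bI_p)$ are independent. For a power budget $P$, put
\[
a=h_{\min}\sqrt P/\sigma .
\]
The \emph{average constraint}, used in \cite{source}, is $\E\|\bx_{t,n}\|^2\le a^2$. The \emph{peak constraint} is $\|\bx_{t,n}\|\le a$.

A \emph{scheme} is any randomized interactive protocol on the channel \eqref{channel} in which the CS outputs a model $\hat\bw$ after a fixed finite number of rounds. Nonlinear coding and adaptive grouping are allowed.

\subsection{Byzantine attacks}
In each round, the adversary captures up to $B\ge1$ clients and replaces the outputs of their slots by arbitrary vectors. It knows the losses and all random variables of the past and current rounds, including the receiver noise. It does not know those of future rounds. A capture affects a client's transmission but not its memory.

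Fixed attackers with arbitrary data and behavior are a special case. As is customary, $f$ is then the average of the honest losses. Give each attacker the nominal loss $f$, and regard it as an honest client that is captured in every round.

\section{Proposed approach}
\label{approach}
A median of group sums can be displaced in proportion to their spread. Our algorithm reduces this spread by using the sums of many random groupings to predict the contribution of each client. It uses the constants of Assumption~\ref{assumption} below, together with
\begin{equation}
b=\max\{1,1/a\},\qquad \theta=\frac{600\,C_\alpha Bb}{qN}.
\label{theta}
\end{equation}

\emph{Summing signs.} Suppose that client $n$ holds $s_n\in\{\pm1\}$, and fix a confidence parameter $\Lambda\ge1$. In each of $T$ rounds, every client is assigned an independent uniform slot, in which it sends $s_n/b$ on one symbol. Write $S_{t,g}(\bv)=\sum_{n\in\mathcal K_{t,g}}v_n$ for $\bv\in\R^N$. After multiplication by $b$, an unattacked slot gives
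\[
y_{t,g}=S_{t,g}(\bs)+bz_{t,g},\qquad z_{t,g}\sim\mathcal N(0,1).
\]
The CS estimates $\sum_ns_n$ with one of two decoders.

If $\alpha\le1/16$, it takes $T=\lceil\Lambda N^2/B^2\rceil$ and $\bu_1=\mathbf 0$, and computes
\begin{align*}
\psi_{t,g}&=\sign\big(y_{t,g}-S_{t,g}(\bu_t)\big),\\
\bu_{t+1}&=\Pi\Big(\bu_t+\frac1{\sqrt T}\sum_g\psi_{t,g}\mathbf 1_{\mathcal K_{t,g}}\Big),
\end{align*}
where $\Pi$ is the projection onto $[-1,1]^N$. With $b'=b\sqrt{\pi/2}$, the estimate is
\begin{equation}
\hat X=\frac1T\sum_{t=1}^T\Big(\sum_nu_{t,n}+\frac{b'}q\sum_g\psi_{t,g}\Big).
\label{estimate}
\end{equation}

If $1/16<\alpha<1/2$, it takes $T=\lceil8C_\alpha^2(N+\Lambda)\rceil$. For $\bu,\bv\in\{\pm1\}^N$, say that $\bu$ \emph{beats} $\bv$ if
\begin{equation}
\sum_{t,g}\sign\big(|y_{t,g}-S_{t,g}(\bv)|-|y_{t,g}-S_{t,g}(\bu)|\big)>0.
\label{beats}
\end{equation}
The estimate is $\hat X=\sum_nu_n$ for any $\bu$ that beats every $\bv$ with $|\sum_n(u_n-v_n)|\ge\theta N$. It is zero if there is no such $\bu$.

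Since $\max\{1,a^2\}/b^2=a^2$, the peak constraint allows $d=\min\{p,\max\{1,\lfloor a^2\rfloor\}\}$ sums to be computed in parallel on different symbols.

\emph{Estimating a gradient.} We use Kashin's theorem in the following form \cite{kashin}. There are an absolute constant $K_0$ and, for each $p$, a $p\times2p$ matrix $U$ of operator norm one such that every $\bv\in\R^p$ with $\|\bv\|\le\rho$ can be written as
\begin{equation}
\bv=\frac{K_0\rho}{\sqrt{2p}}\,U\mathbf c,\qquad \mathbf c\in[-1,1]^{2p}.
\label{frame}
\end{equation}
Given a model $\bw$, a bound $\Gamma\ge\|f'(\bw)\|$ and a batch size $M$, a \emph{trial} consists of three steps.
\begin{enumerate}
\item Each client averages $M$ fresh stochastic gradients at $\bw$, clips the result to norm $\rho=\Gamma+\delta+\kappa/\sqrt{\theta M}$, and computes a representation \eqref{frame}.
\item It approximates each coefficient within $2^{-Q}$ by a sum $\sum_{i=1}^Q2^{-i}s^{(i)}$, where $s^{(i)}\in\{\pm1\}$ and $Q=\lceil\log_2N\rceil$.
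\item The CS estimates the $2pQ$ sums of signs with $\Lambda=\ln(48pQ)$. By linearity, these give an estimate of the average clipped vector.
\end{enumerate}

Algorithm~\ref{alg} combines the trials with gradient descent. In it,
\begin{equation}
\zeta=6K_0\theta\delta+(6K_0+30)\kappa\sqrt{\theta/M}.
\label{zeta}
\end{equation}

\begin{algorithm}
\caption{OTA-FL under mobile attacks}
\label{alg}
\KwIn{$\bw_0$, iterations $J$, batch size $M$, failure probability $\beta\in(0,1/2]$}
$\Gamma_0\gets LR$\;
\For{$j=0,\dots,J-1$}{
Run $\lceil8\ln(J/\beta)\rceil$ trials at $(\bw_j,\Gamma_j)$\;
Among balls centered at a trial output and containing more than half of the outputs, find a smallest one, and call its center $\hat\bg_j$\;
$\bw_{j+1}\gets\bw_j-\hat\bg_j/L$\;
$\Gamma_{j+1}\gets2\|\hat\bg_j\|+\Gamma_j/16+\zeta$\;
}
\end{algorithm}

\section{Convergence Analysis}
\label{analysis}
We work under the following conditions, whose constants are known to the CS.
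\begin{assumption}
\label{assumption}
The initial model satisfies $\|\bw_0-\bw^*\|\le R$, and:
\begin{itemize}
\item[(i)] $f$ is $\mu$-strongly convex;
\item[(ii)] the gradient $f'$ is $L$-Lipschitz;
\item[(iii)] $\|f_n'(\bw)-f'(\bw)\|\le\delta$ for all $n$ and $\bw$;
\item[(iv)] the stochastic gradients use independent samples, are unbiased, and have mean squared error at most $\kappa^2$.
\end{itemize}
\end{assumption}
Items (i)--(iv) correspond to the first four conditions of \cite{source}. We drop the fifth, a uniform bound $K^2$ on the second moments, which cannot hold on all of $\R^p$ together with (i). Such a bound at $\bw_0$ alone gives $R=K/\mu$.

The optimal asymptotic error is
\[
A^*=\inf_{\text{schemes}}\ \sup_{\text{instances, attacks}}\E\|\hat\bw-\bw^*\|^2,
\]
where the instances are those satisfying Assumption~\ref{assumption}. Returning $\bw_0$ shows that $A^*\le R^2$. We write $\asymp$ for equality up to absolute constant factors and, for $\alpha<1/2$, put
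\[
\nu=\frac{\sqrt{\ln C_\alpha}}a=\sqrt{\frac{\sigma^2\ln C_\alpha}{Ph_{\min}^2}}.
\]

\begin{theorem}
\label{main}
The following statements hold for all $p$, $\kappa$ and $q>0$.
\begin{itemize}
\item[(a)] Under the average constraint, if $B<G/2$, then
\[
A^*\asymp\min\Big\{R^2,\ \frac{\delta^2B^2}{\mu^2N^2}\Big\}.
\]
\item[(b)] Under the peak constraint, if $B<G/2$ and $B\nu\le N/12$, then
\[
A^*\asymp\min\Big\{R^2,\ \frac{\delta^2B^2}{\mu^2N^2}(1+\nu^2)\Big\}.
\]
\item[(c)] Under either constraint, $A^*=R^2$ if $B\ge G/2$. Under the peak constraint, $A^*=R^2$ also if $B<G/2$ and $B\nu\ge8N$.
\end{itemize}
\end{theorem}

Part (a) covers the whole range of \eqref{old}. It removes both noise terms and replaces $C_\alpha^2$, which is at least $4$ and diverges as $\alpha\to1/2$, by a constant times $(B/N)^2$. Part (b) shows that, under a peak constraint, channel noise multiplies the effective number of attackers by $1+\nu$. In particular, if $\delta=0$, the optimal error is zero for $B\nu\le N/12$, whereas no scheme improves on $\bw_0$ for $B\nu\ge8N$.

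To obtain constants that are uniform in all parameters, the proof uses an exhaustive gradient estimator with exponentially many rounds. Algorithm~\ref{alg} needs only polynomially many.

\begin{theorem}
\label{fast}
There are absolute constants $c,C>0$ with the following property. Let Assumption~\ref{assumption} hold, $B<G/2$ and $\theta\le c$. Algorithm~\ref{alg} obeys the peak constraint and, under any attack, with probability at least $1-\beta$,
\[
\|\bw_j-\bw^*\|^2\le\frac{2LR^2}\mu\Big(1-\frac\mu{2L}\Big)^j+\frac C{\mu^2}\Big(\theta^2\delta^2+\frac{\theta\kappa^2}M\Big)
\]
for all $j\le J$. Each iteration takes
\[
O\Big(\Big[M+\Big(1+\frac p{1+a^2}\Big)T_0\ln^2(pN)\Big]\ln\frac J\beta\Big)
\]
rounds, where $T_0=N^2/B^2$ if $\alpha\le1/16$ and $T_0=C_\alpha^2N$ otherwise.
\end{theorem}

When $1-2\alpha$ and $q$ are bounded away from zero, $\theta^2\delta^2/\mu^2$ has the optimal order of Theorem~\ref{main}(b). For $\alpha\le1/16$, decoding costs $O(Np)$ operations per round. The decoder for larger $\alpha$ takes time exponential in $N$. The contraction per iteration is governed by $L/\mu$, compared with $L^2/\mu^2$ in \cite{source}, but an iteration there takes a single round. Our gain is thus in the final accuracy, and it is paid for with additional rounds.

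If the attackers are fixed, $r$ consecutive rounds can be treated as one round with $\min\{rG,N\}$ slots. Our upper bounds then apply with that number of slots. In particular, the upper bound of Theorem~\ref{main}(a) holds for any $B<N/2$ fixed attackers and any $G\ge1$.

\section{Conclusion}
\label{conclusion}
We have determined the optimal asymptotic error of slotted OTA-FL under mobile Byzantine attacks. It depends on neither the dimension nor the gradient noise, and it depends on the channel noise only under a peak power constraint. The results are theoretical, and the constants have not been optimized. The exact breakdown point in the range $N/12<B\nu<8N$ remains open, as do the optimal number of rounds and efficient decoding near $\alpha=1/2$. The noise term of our converse uses the adversary's knowledge of the receiver noise, and we do not claim it for an adversary without that knowledge.

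\section*{Appendix}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\tau(x)=2\Phi(x)-1$, so that $\tau(x)=\E\sign(x+Z)$ for $Z\sim\mathcal N(0,1)$. For $x\ge0$, we have $1-\tau(x)\le e^{-x^2/2}$ and $xe^{-x^2/2}\le\sqrt{\pi/2}\,\tau(x)\le x$. Hence $\tau(x)/(1-\tau(x))\ge x\sqrt{2/\pi}$, and
\begin{equation}
\frac x{x+b'}\le\tau(x/b)\le\frac x{b'}\qquad(x\ge0).
\label{tau}
\end{equation}
We write $\E_t$ for expectation given everything before round $t$. By the Azuma--Hoeffding inequality, if $X_t$ is adapted and $|X_t|\le\ell$, then each tail of $T^{-1}\sum_{t\le T}(X_t-\E_tX_t)$ at distance $x$ has probability at most $e^{-Tx^2/(2\ell^2)}$.

\subsection{Three lemmas}

\begin{lemma}
\label{sums}
If $B<G/2$, then for every $\bs$ and every attack, $|\hat X-\sum_ns_n|\le\theta N$ with probability at least $1-3e^{-\Lambda}$.
\end{lemma}
\begin{IEEEproof}
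\emph{Case $\alpha\le1/16$.} Put $\br_t=\bs-\bu_t\in[-2,2]^N$ and $D_t=\sum_g\psi_{t,g}S_{t,g}(\br_t)$. The groups are disjoint, so $|D_t|\le2N$ and
\[
\|\br_{t+1}\|^2\le\|\br_t\|^2-2D_t/\sqrt T+N/T.
\]
Since $\|\br_1\|^2=N$, summation gives $\sum_tD_t\le N\sqrt T$. Thus, with probability at least $1-e^{-\Lambda}$,
\begin{equation}
\frac1T\sum_t\E_tD_t\le\frac{N(1+\sqrt{8\Lambda})}{\sqrt T}\le4B.
\label{regret}
\end{equation}

Given the past, each $S_{t,g}(\br_t)$ has the law of $S=\sum_nr_{t,n}I_n$, where the $I_n$ are independent Bernoulli variables of mean $q/G$. Let $m$ and $v$ be the mean and variance of $S$, and define
\[
\omega^2=m^2+v,\qquad H_t=\E_t\frac{S^2}{|S|+b'}.
\]
The centered summands are bounded by $2$ in absolute value. Therefore
\begin{align*}
\E_tS^4&\le m^4+6m^2v+3v^2+8|m|v+4v\\
&\le3\omega^4+4\omega^3+4\omega^2\le\omega^2(\sqrt3\,\omega+2)^2.
\end{align*}
Two applications of Cauchy--Schwarz, with $b'\ge1$, give
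\[
\omega^4\le H_t\,\E_t\big[S^2(|S|+b')\big]\le H_t\,\omega^2(\sqrt3\,\omega+3b').
\]
It follows that $\omega\le\sqrt3H_t+\sqrt{3b'H_t}$.

Without the attack, $D_t$ would have conditional mean $G\,\E_t[S\tau(S/b)]\ge GH_t$, by \eqref{tau}. Whichever $B$ slots are replaced, $D_t$ decreases by at most $2\sqrt B\,(\sum_gS_{t,g}(\br_t)^2)^{1/2}$. By Jensen's inequality,
\begin{align*}
\E_tD_t&\ge G\big(H_t-2\sqrt\alpha\,\omega\big)\\
&\ge G\big(H_t/8-2\sqrt{3\alpha b'H_t}\big)\ge GH_t/16-48Bb'.
\end{align*}
Here we used $2\sqrt{3\alpha}\le7/8$ and $2\sqrt{xy}\le x/16+16y$. On the event \eqref{regret}, we obtain $T^{-1}\sum_tGH_t\le832Bb'$.

By \eqref{tau}, $|S-b'\tau(S/b)|\le S^2/(|S|+b')$. Moreover, $Gm=q\sum_nr_{t,n}$, and the attack changes $\sum_g\psi_{t,g}$ by at most $2B$. The conditional mean of the $t$th summand of \eqref{estimate} is therefore within $(GH_t+2Bb')/q$ of $\sum_ns_n$. With probability at least $1-2e^{-\Lambda}$, $\hat X$ is within $(b'/q)G\sqrt{2\Lambda/T}\le2Bb'/q$ of the average of these means. The total error is at most $836Bb'/q\le\theta N$, since $C_\alpha\ge2$.

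\emph{Case $\alpha>1/16$.} Put $\epsilon=1-2\alpha>1/C_\alpha$. Fix $\bv\in\{\pm1\}^N$ with $|\sum_n(s_n-v_n)|\ge\theta N$, and let $\Delta=S_{t,g}(\bs-\bv)/2$. Its law does not depend on the past, and
\[
\lambda:=|\E\Delta|\ge\frac{q\theta N}{2G}=300\,C_\alpha\alpha b\ge\frac{18b}\epsilon.
\]
Up to an integer shift, $\Delta$ is a sum of independent Bernoulli variables. Such a sum is unimodal, with a mode $i_0$ within distance one of its mean \cite{darroch}. Every integer between $i$ and $i_0$ is at least as likely as $i$. Hence
\[
\Pr(\Delta=i)\le\frac1{1+|i-i_0|}\le\frac2\lambda\qquad\text{for }|i|\le\lambda/2.
\]
Consequently,
\begin{align*}
\E[1-\tau(|\Delta|/b)]&\le\frac2\lambda\sum_{i\in\mathbb Z}e^{-i^2/(2b^2)}+e^{-\lambda^2/(8b^2)}\\
&\le\frac{2(1+\sqrt{2\pi}\,b)+2b/\sqrt e}\lambda\le\frac{9b}\lambda\le\frac\epsilon2.
\end{align*}
For $\bu=\bs$, each term of \eqref{beats} has mean $\E\tau(|\Delta|/b)$ before the attack. After the attack, each round therefore contributes at least $G(1-\epsilon/2)-2B=G\epsilon/2$ in conditional mean. So $\bs$ beats all such $\bv$, except with probability $2^Ne^{-T\epsilon^2/8}\le e^{-\Lambda}$. On this event, $\bs$ is an eligible output. No such $\bv$ is eligible, since it would have to beat $\bs$, and the sum in \eqref{beats} is antisymmetric.
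\end{IEEEproof}

\begin{lemma}
\label{descent}
Run the updates of Algorithm~\ref{alg} with any $\zeta\ge0$ and any estimates such that
\begin{equation}
\|f'(\bw_j)\|\le\Gamma_j\ \Longrightarrow\ \|\hat\bg_j-f'(\bw_j)\|\le\Gamma_j/16+\zeta.
\label{oracle}
\end{equation}
Then $\|\bw_j-\bw^*\|^2\le\frac{2LR^2}\mu(1-\frac\mu{2L})^j+9\zeta^2/\mu^2$.
\end{lemma}
\begin{IEEEproof}
Write $\bg_j=f'(\bw_j)$, $e_j=\Gamma_j/16+\zeta$ and $F_j=L(f(\bw_j)-f(\bw^*))$. We have $\|\bg_0\|\le\Gamma_0$ and, inductively, $\|\bg_{j+1}\|\le\|\bg_j\|+\|\hat\bg_j\|\le\Gamma_{j+1}$. So \eqref{oracle} applies at every step. Smoothness and the update of $\Gamma_j$ give
\[
F_{j+1}\le F_j-\tfrac12\|\bg_j\|^2+\tfrac12e_j^2,\qquad
\Gamma_{j+1}^2\le8\|\bg_j\|^2+18e_j^2.
\]
Let $V_j=F_j+\Gamma_j^2/32$. Since $\|\bg_j\|^2\ge2\mu F_j/L$ and $e_j^2\le\Gamma_j^2/128+2\zeta^2$,
\[
V_{j+1}\le F_j-\tfrac14\|\bg_j\|^2+\tfrac{17}{16}e_j^2\le\big(1-\tfrac\mu{2L}\big)V_j+\tfrac{17}8\zeta^2.
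\]
Iterate, and use $V_0\le L^2R^2$ and $\|\bw_j-\bw^*\|^2\le2V_j/(\mu L)$.
\end{IEEEproof}

For $\bv\in[0,\infty)^n$, let $W(\bv)$ be the least $k$ such that $\mathcal N(\mathbf 0,\bI_n)$ and $\mathcal N(\bv,\bI_n)$ can be coupled to differ in at most $k$ coordinates almost surely. Translating and gluing couplings shows that $W(\bu+\bv)\le W(\bu)+W(\bv)$.

\begin{lemma}
\label{coupling}
(a) If $\sum_iv_i\le1/2$, then $W(\bv)\le2$.

(b) If $n\ge4\exp(\max_iv_i^2)$, then $W(\bv)\le n-1$.
\end{lemma}
\begin{IEEEproof}
(a) For $t\in\R$, let $p_{i,t}(y)$ be the probability density proportional to $\phi(y)e^{v_i\min\{y,t\}}$, and put $p_t(\by)=\prod_ip_{i,t}(y_i)$. The pointwise limits $p_{-\infty}$ and $p_\infty$ are the two Gaussian densities. We couple each of them with $p_0$, changing at most one coordinate.

Let $F_i(t)=\int_{-\infty}^tp_{i,t}(y)\,dy$. The ratio $p_{i,t}(y)/\phi(y)$ is nondecreasing in $y$, and $p_{i,t}(y)/\phi(y-v_i)$ is nonincreasing. Thus
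\begin{equation}
F_i(t)\le\Phi(t),\qquad1-F_i(t)\le\Phi(1/2-t).
\label{tails}
\end{equation}
For $t\ne y$, differentiation gives
\[
\partial_t\ln p_{i,t}(y)=v_iF_i(t)\mathbf 1_{\{y>t\}}-v_i(1-F_i(t))\mathbf 1_{\{y<t\}}.
\]
In particular, $p_t\le e^{|t|/2}p_0$. For $(t_0,t_1)=(-\infty,0)$ or $(0,\infty)$, define
\begin{align*}
m_i^+(\by)&=\int_{t_0}^{t_1}v_iF_i(t)\mathbf 1_{\{y_i>t\}}p_t(\by)\,dt,\\
m_i^-(\by)&=\int_{t_0}^{t_1}v_i(1-F_i(t))\mathbf 1_{\{y_i<t\}}p_t(\by)\,dt.
\end{align*}
Integrating either function over $y_i$ gives
\[
\int_{t_0}^{t_1}v_iF_i(t)(1-F_i(t))\prod_{l\ne i}p_{l,t}(y_l)\,dt,
\]
which has finite mass by \eqref{tails}. So $m_i^-$ can be transported to $m_i^+$ by changing coordinate $i$ alone. Integrating $\partial_tp_t$ gives
\begin{equation}
p_{t_0}-\sum_im_i^-=p_{t_1}-\sum_im_i^+.
\label{stay}
\end{equation}
By \eqref{tails}, both $\sum_im_i^+$ on the first interval and $\sum_im_i^-$ on the second are at most
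\begin{align*}
\frac{p_0}2\int_0^\infty\Phi(\tfrac12-t)e^{t/2}\,dt&=p_0\big(\E e^{(Z+1/2)_+/2}-1\big)\\
&\le p_0\big(e^{3/8}-\tfrac12\big)<p_0.
\end{align*}
The function in \eqref{stay} is therefore nonnegative for both intervals. Leave this mass in place and transport each $m_i^-$ to $m_i^+$. This couples $p_{t_0}$ and $p_{t_1}$ with at most one change. Gluing the two couplings proves (a).

(b) Let $\mathsf P_i=\mathcal N(0,1)$ and $\mathsf Q_i=\mathcal N(v_i,1)$, with products $\mathsf P$ and $\mathsf Q$. By Strassen's theorem \cite{strassen}, a coupling supported on a closed relation exists if $\mathsf P(E)\le\mathsf Q(E')$ for every compact $E$, where $E'$ is the set of points related to some point of $E$. We take the relation of agreeing in at least one coordinate. If $E_i$ are the projections of $E$, then $E\subseteq\prod_iE_i$ and the complement of $E'$ is $\prod_iE_i^c$. It thus suffices to show that, for all Borel sets $E_i$,
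\[
\prod_i\mathsf P_i(E_i)+\prod_i\mathsf Q_i(E_i^c)\le1.
\]
This is clear if both products are at most $1/2$. Otherwise, by symmetry, assume that the first equals $1-\eta$ with $\eta<1/2$. Then $\sum_i\mathsf P_i(E_i^c)\le-\ln(1-\eta)\le2\eta$, so at least two indices satisfy $\mathsf P_i(E_i^c)\le4\eta/n$. For these indices, Cauchy--Schwarz gives $\mathsf Q_i(E_i^c)^2\le e^{v_i^2}\mathsf P_i(E_i^c)\le\eta$. The second product is then at most $\eta$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{fast}}
Condition on the past before a trial with $\|f'(\bw)\|\le\Gamma$. Let $\boldsymbol\xi_n$ be the sampling error of client $n$, so that $\E\|\boldsymbol\xi_n\|^2\le\kappa^2/M$. Since $\|f_n'(\bw)\|\le\Gamma+\delta$, clipping moves its vector by at most $(\|\boldsymbol\xi_n\|-\kappa/\sqrt{\theta M})_+$. The inequality $(x-y)_+\le x^2/(4y)$ bounds the mean of this quantity by $\frac14\kappa\sqrt{\theta/M}$. Independence and $\theta\ge1/N$ give $\E\|N^{-1}\sum_n\boldsymbol\xi_n\|\le\kappa\sqrt{\theta/M}$. By Markov's inequality, the average clipped vector is within $10\kappa\sqrt{\theta/M}$ of $f'(\bw)$ with probability at least $7/8$.

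By Lemma~\ref{sums}, all $2pQ$ sums are accurate to $\theta N$ with probability at least $7/8$. Each averaged coefficient then has error at most $\theta+2^{-Q}\le2\theta$, and \eqref{frame} gives a vector error of at most $2K_0\theta\rho$. With probability at least $3/4$, the error of the trial is thus at most
\[
r=2K_0\theta(\Gamma+\delta)+(2K_0+10)\kappa\sqrt{\theta/M}.
\]

By Azuma--Hoeffding, more than half of the trials of an iteration meet this bound, except with probability $\beta/J$. The selected ball then has radius at most $2r$ and contains an accurate output, so its center has error at most $3r$. For $c=1/(96K_0)$, we have $3r\le\Gamma/16+\zeta$ with $\zeta$ as in \eqref{zeta}. A union bound and Lemma~\ref{descent} give the error bound. A trial takes $M+\lceil2pQ/d\rceil T$ rounds, where $T=O(\Lambda T_0)$ and $d\ge\min\{p,(1+a^2)/3\}$. This gives the round count. \hfill$\blacksquare$

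\subsection{Proof of Theorem~\ref{main}: upper bounds}
We begin with (b). Put $G'=\min\{G,3B\}$, $\ell=\lceil2\nu\rceil$ and $k=\ell G'\le3B(1+2\nu)$. If $\nu\le1/2$, then $k\le G\le N$. Otherwise, $k\le12B\nu\le N$. Moreover,
\begin{equation}
\tau(\ell a)\ge1-C_\alpha^{-2}>\max\{2\alpha,2/3\}=2B/G'.
\label{margin}
\end{equation}

We construct an estimator satisfying \eqref{oracle}. Fix $\xi>0$ and a sufficiently fine finite net of the ball of radius $\Gamma+\delta$. Each client averages stochastic gradients and rounds the result to a net point $\bv_n^*$. With enough samples, $\|\bv_n^*-f_n'(\bw)\|\le\xi$ for all $n$, with probability as close to one as desired. Call an $N$-tuple of net points a \emph{candidate} if all its entries are within $\delta'=\delta+2\xi$ of their mean. On the preceding event, $(\bv_n^*)$ is a candidate.

While two remaining candidates $(\bv_n)$ and $(\bv_n')$ differ in at least $k$ entries, the CS tests them as follows. It splits $k$ clients on which they differ into $G'$ groups of size $\ell$ and broadcasts $(\bv_n)$. Each of these clients sends $+a$ on the first symbol if $\bv_n^*=\bv_n$, and $-a$ otherwise. The score of a round is the sum of the $G'$ received signs if all $k$ clients are active, and zero otherwise.

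If $(\bv_n)$ is the true tuple, the score has conditional mean at least $q^k(G'\tau(\ell a)-2B)$, which is positive by \eqref{margin}. If $(\bv_n')$ is the true tuple, the mean is at most the negative of this number. The CS repeats the round, discards $(\bv_n')$ if the total score is positive, and discards $(\bv_n)$ otherwise. There are finitely many candidates. By Azuma--Hoeffding, enough repetitions ensure that the true tuple survives all tests with probability as close to one as desired.

The estimate is the mean $\bar\bv$ of any survivor. On the success event, this survivor differs from the true tuple, of mean $\bar\bv^*$, in $i<k\le N$ entries. Centering both tuples and summing over those entries gives $(N-i)\|\bar\bv-\bar\bv^*\|\le2i\delta'$. A common entry gives $\|\bar\bv-\bar\bv^*\|\le2\delta'$. Together, these yield $N\|\bar\bv-\bar\bv^*\|\le4i\delta'$. So \eqref{oracle} holds with $\zeta=4k\delta'/N+\xi$.

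Run $J$ iterations with this estimator and project $\bw_J$ onto the ball of radius $R$ around $\bw_0$. Since $\|\hat\bg_j\|\le\Gamma_j+\delta$, the $\Gamma_j$ and the number of rounds have deterministic bounds. The projection does not increase the error, and it limits the squared error to $4R^2$ when an estimate fails. Let $J\to\infty$, and let $\xi$ and the failure probability tend to zero. Lemma~\ref{descent} gives
\[
A^*\le\frac{144k^2\delta^2}{\mu^2N^2}\le1296(1+2\nu)^2\frac{\delta^2B^2}{\mu^2N^2}.
\]

For (a), choose $a'\ge a$ with $\sqrt{\ln C_\alpha}/a'\le1/12$, and take the scheme above for peak amplitude $a'$. In each round, the CS executes the next round of that scheme with probability $(a/a')^2$ and otherwise orders silence. This meets the average constraint. For a large enough fixed horizon, the scheme finishes with probability as close to one as desired. If it does not finish, the CS returns $\bw_0$. The last bound then holds with $1/12$ in place of $\nu$.

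\subsection{Proof of Theorem~\ref{main}: lower bounds}
Take $\bw_0=\mathbf 0$, a unit vector $\mathbf e$ and an integer $1\le k\le N$. Consider two instances with exact gradients,
\[
f_n^\pm(\bw)=\frac\mu2\|\bw\|^2\mp\gamma\mathbf 1_{\{n\le k\}}\langle\mathbf e,\bw\rangle.
\]
Here $\gamma=\min\{\delta,\mu RN/k\}$ if $k<N$, and $\gamma=\mu R$ if $k=N$. Both instances satisfy Assumption~\ref{assumption}, and their minimizers are $\pm\gamma k\mathbf e/(\mu N)$. Suppose that attacks make the law of $\hat\bw$ the same in both. By the parallelogram identity, one of the two mean squared errors is then at least
\begin{equation}
\begin{cases}
\min\{R^2,\ \delta^2k^2/(\mu N)^2\},&k<N,\\
R^2,&k=N.
\end{cases}
\label{twopoint}
\end{equation}

\emph{The attacks.} Fix a scheme and a round. Condition on the history, which consists of the past slot outputs and of all coins and fading variables up to this round. The history determines the slot assignment and the signals in either instance, and the adversary can compute both sets of signals. Only those of the first $k$ clients can differ. Let $v_g$ be the distance between the two noiseless outputs of slot $g$. At most $k$ of the $v_g$ are nonzero, and under the peak constraint $\sum_gv_g\le2ak$.

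Suppose that $W(\bv)\le2B$ for every such $\bv$. Rotate each slot so that its two means differ in the first symbol only. Apply the coupling to those symbols, and use identical noise for the other symbols and for slots with $v_g=0$. This couples the unattacked outputs $Y^+$ and $Y^-$ so that at most $2B$ slots differ, each containing one of the first $k$ clients. By a standard selection theorem, the coupling can be chosen measurably in the history.

Define $Y$ to equal $Y^-$ on the first $B$ differing slots, or on all of them if there are fewer, and $Y^+$ elsewhere. In instance $\pm$, the adversary observes $Y^\pm$, draws $Y^\mp$ from its conditional law, and produces $Y$ by capturing at most $B$ clients. The output of the round then has the same conditional law in both instances. By induction, the histories have the same law after any number of rounds, so \eqref{twopoint} applies.

\emph{The choice of $k$.} Trivially, $W(\bv)\le\min\{k,G\}$. Under either constraint, we may therefore take $k=2B$ if $B<G/2$, and $k=N$ if $B\ge G/2$. This proves (a) and the first assertion of (c).

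Now let $B<G/2$ and impose the peak constraint. We claim that any $k\le\min\{N,B\nu/8\}$ may be used. For such $k$,
\[
\sum_gv_g\le\tfrac14B\sqrt{\ln C_\alpha}.
\]
If $\ln C_\alpha\le4$, Lemma~\ref{coupling}(a) gives $W(\bv)\le B\,W(\bv/B)\le2B$.

If $\ln C_\alpha>4$, we use that at least $G/2$ coordinates satisfy $v_g\le\frac14\sqrt{\ln C_\alpha}$, since $B<G/2$. As $G/(G-2B)=C_\alpha-1$, these coordinates contain $G-2B$ disjoint blocks of size
\[
\lfloor(C_\alpha-1)/2\rfloor\ge4C_\alpha^{1/16}.
\]
Couple the blocks independently by Lemma~\ref{coupling}(b), and the remaining coordinates independently of them. At least one coordinate agrees in each block, so $W(\bv)\le2B$. This proves the claim.

If $B\nu\ge8N$, the choice $k=N$ completes (c). Under the conditions of (b), take $k=\max\{2B,\lfloor B\nu/8\rfloor\}$. Then $B(1+\nu)/16\le k\le N$, and \eqref{twopoint} gives the lower bound. \hfill$\blacksquare$

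\begin{thebibliography}{99}
\bibitem{mcmahan} H. B. McMahan \emph{et al.}, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{sery} T. Sery, N. Shlezinger, K. Cohen, and Y. C. Eldar, ``Over-the-air federated learning from heterogeneous data,'' \emph{IEEE Trans. Signal Process.}, vol. 69, 2021.
\bibitem{blanchard} P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, ``Machine learning with adversaries: Byzantine tolerant gradient descent,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{bucketing} S. P. Karimireddy, L. He, and M. Jaggi, ``Byzantine-robust learning on heterogeneous datasets via bucketing,'' in \emph{Proc. ICLR}, 2022.
\bibitem{nnm} Y. Allouah \emph{et al.}, ``Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity,'' in \emph{Proc. AISTATS}, 2023.
\bibitem{ruan} B. Ruan, X. Wang, and Y.-F. Liu, ``Byzantine-robust distributed SGD: A unified analysis and tight error bounds,'' arXiv:2604.10179, 2026.
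\bibitem{resam} S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, ``Byzantine machine learning made easy by resilient averaging of momentums,'' in \emph{Proc. ICML}, 2022.
\bibitem{mobile} R. Ostrovsky and M. Yung, ``How to withstand mobile virus attacks,'' in \emph{Proc. PODC}, 1991.
\bibitem{dorfman} R. Dorfman, N. Yehya, and K. Y. Levy, ``Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers,'' arXiv:2402.02951, 2024.
\bibitem{huang} S. Huang, Y. Zhou, T. Wang, and Y. Shi, ``Byzantine-resilient federated machine learning via over-the-air computation,'' in \emph{Proc. IEEE ICC Workshops}, 2021.
\bibitem{fan} X. Fan, Y. Wang, Y. Huo, and Z. Tian, ``BEV-SGD: Best effort voting SGD for analog aggregation based federated learning against Byzantine attackers,'' arXiv:2110.09660, 2021.
\bibitem{yao} J. Yao, W. Shi, W. Xu, Z. Yang, A. L. Swindlehurst, and D. Niyato, ``Byzantine-resilient over-the-air federated learning under zero-trust architecture,'' arXiv:2503.18284, 2025.
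\bibitem{source} H. Sifaou and G. Y. Li, ``Robust federated learning via over-the-air computation,'' arXiv:2111.01221, 2021.
\bibitem{journal} H. Sifaou and G. Y. Li, ``Over-the-air federated learning under Byzantine attacks,'' arXiv:2205.02949, 2022.
\bibitem{pesme} S. Pesme and N. Flammarion, ``Online robust regression via SGD on the $\ell_1$ loss,'' arXiv:2007.00399, 2020.
\bibitem{haddock} J. Haddock, D. Needell, E. Rebrova, and W. Swartworth, ``Quantile-based iterative methods for corrupted systems of linear equations,'' arXiv:2009.08089, 2020.
\bibitem{devroye} L. Devroye and G. Lugosi, \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{kashin} Y. Lyubarskii and R. Vershynin, ``Uncertainty principles and vector quantization,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 7, 2010.
\bibitem{feldman} V. Feldman, C. Guzm\'an, and S. Vempala, ``Statistical query algorithms for mean vector estimation and stochastic convex optimization,'' in \emph{Proc. SODA}, 2017.
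\bibitem{nemirovski} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{acharya} J. Acharya, Z. Sun, and H. Zhang, ``Robust testing and estimation under manipulation attacks,'' in \emph{Proc. ICML}, 2021.
\bibitem{diakonikolas} I. Diakonikolas, J. Diakonikolas, D. M. Kane, J. C. H. Lee, and T. Pittas, ``Linear regression under missing or corrupted coordinates,'' arXiv:2509.19242, 2025.
\bibitem{hammami} A. Hammami, ``Minimax robust mean estimation under anisotropic Gaussian noise and star-shaped constraints,'' arXiv:2612.01712, 2026.
\bibitem{darroch} J. N. Darroch, ``On the distribution of the number of successes in independent trials,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.
\bibitem{strassen} V. Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\end{thebibliography}
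\end{document}
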